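# How Much Can Be Gained over Balancing Weights? A Quadratic Law in Two Sampling Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A balancing estimator of an average regression functional is a weighted sum of outcomes whose weights ignore the outcomes. We bound how much any estimator can gain over the best such weights in unconditional minimax risk. In two designs the gain is at most quadratic in the sample size: if some estimator attains the rate $n^{-\rho}$, with $0<\rho\le 1/2$, then some weights attain $n^{-\rho/2}$.

The first design has independent labeled and unlabeled samples, a known law for the labeled regressors, and a bounded-variance error family containing the normal. It allows any class of uniformly bounded Riesz representers and any $L_2$-bounded class of regressions. The second design has data missing at random, any class of propensity scores with overlap, a covariate law known up to a bounded density ratio, and outcomes restricted only by a second moment.

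Examples with infinitely many covariates and convex symmetric regression classes show that the exponent $\rho/2$ is exact, for every $\rho$ in the first design and for $\rho=1/2$ in the second. If a linear outcome model is imposed in the second design, the law fails: root-$n$ estimation can be possible although no weights are uniformly consistent.

## 1 Introduction

Treatment effects, means of incomplete data and means under covariate shift are linear functionals of a regression. They are often estimated by weighting the outcomes, with weights computed before the outcomes are examined. Inverse propensity weighting, matching and covariate balancing all work this way, and Rubin (2008) argues that observational studies should. It is natural to ask what this restriction can cost.

One line of work suggests that it costs little. Conditional on the regressors, with Gaussian errors and a convex regression class, the best affine estimator has mean square error within a factor 1.25 of the minimax risk (Donoho, 1994; see Armstrong and Kolesár, 2021, for treatment effects). Weighting is also efficient in smooth low dimensional models (Hirano et al., 2003). Qiu (2020) chooses balancing plug-in (BP) weights in a series space to minimize a bound on the conditional mean square remainder. He finds limited room for improvement by doubly robust (DR) estimators, except when the basis functions outnumber the observations.

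A second line of work obtains root-$n$ estimators in high dimensions by using the outcomes nonlinearly (Bradic et al., 2022; Wang and Shah, 2024; Qiu, 2020, Section 5). Such upper bounds do not say whether other weights could have done as well. Donoho's theorem does not say so either, because the unconditional problem involves an unknown design and is not convex.

This paper compares the best weights with the best estimator in the same model. Let $R_{BP}(n)$ and $R_*(n)$ be their minimax root mean square errors. In the two designs of Section 2 we prove an inequality of the form
$$R_{BP}(Cn^2)\lesssim R_*(n)+n^{-1/2}.$$
It requires no smoothness, sparsity, convexity or entropy condition. We then show that it is attained. The table gives the slowest rate of the best weights, over all models in which some estimator has the stated rate.

| Design | Rate of some estimator | Slowest rate of the best weights |
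|---|---|---|
| Separate samples, known law of labeled regressors | $n^{-\rho}$, $0<\rho\le1/2$ | exactly $n^{-\rho/2}$ |
| Missing data, no outcome model | $n^{-1/2}$ | exactly $n^{-1/4}$ |
| Missing data, linear outcome model | $n^{-1/2}$ | no convergence |

For missing data with no outcome model and $\rho<1/2$, we prove the bound $n^{-\rho/2}$ but do not know whether it is attained.

We know of no earlier comparison of this kind for arbitrary classes. Robins et al. (2009) give lower bounds for Hölder models. Jin and Syrgkanis (2024) and Gu et al. (2026) give lower bounds over models described by error budgets. These results concern all estimators and do not isolate weighting. Linear rules are known to lose over nonconvex parameter spaces (Cai and Low, 2004), but the regression classes in our examples are convex and symmetric. Cai and Low (2005) found a related gap for quadratic functionals.

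The main idea comes from communication complexity. When two parties each send one privately randomized message to a referee, randomness saves at most a quadratic amount of communication (Babai and Kimmel, 1997). Testing equality attains this saving (Ambainis, 1996; Newman and Szegedy, 1996). We treat the information about the Riesz representer and the information about the regression as the two messages. Lemma A.1 adapts the Babai–Kimmel argument, and the construction behind Theorem 4.1 adapts the equality test.

Section 2 sets out the designs. Section 3 bounds the gain over balancing weights, and Section 4 gives the examples. All proofs are in the appendices.

## 2 Framework

### 2.1 Set-up

All variables take values in standard Borel spaces, and $\mathbb E_n$ denotes a sample average. A sample consists of outcomes $Y_1,\dots,Y_n$ and other data $\mathcal W$. A *BP estimator* is any statistic
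$$\hat\theta=\sum_{i=1}^n w_i(\mathcal W)\,Y_i \tag{2.1}$$
with measurable weights. This class contains that of Qiu (2020), whose weights lie in a series space. It also contains every DR estimator whose weights ignore the outcomes and whose regression fit is linear in them.

For a model $\mathcal P$ and a parameter $\theta(P)$, define
$$R_*(n):=\inf_{\hat\theta}\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\theta-\theta(P))^2\}^{1/2}.$$
Define $R_{BP}(n)$ in the same way, with the infimum restricted to (2.1).

**Remark 2.1.** Our risk averages over $\mathcal W$ before maximizing over the regression, whereas Qiu's criterion maximizes given $\mathcal W$. Our results therefore do not conflict with his finite sample comparison. When the influence function has bounded variance, subtracting its sample average changes a root mean square error by $O(n^{-1/2})$. Up to this term, our bounds also apply to the unconditional root mean square remainder.

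### 2.2 Two running examples

The first design covers covariate shift and the auxiliary data problem in Qiu (2020, Example A.2), when the law of the labeled regressors is known.

**Assumption S (separate samples).**

1. We observe iid pairs $(X_i,Y_i)$ and, independently, iid variables $Z_i\sim Q$, for $i\le n$. The law $\mu$ of $X$ is known.
2. $Y=\gamma(X)+e$, where $\gamma$ ranges over a subset $\mathcal H$ of the unit ball of $L_2(\mu)$.
3. The conditional law of $e$ ranges over a family that has mean zero and variance at most one and that contains $N(0,1)$.
4. Separately from $\gamma$, the pair $(Q,\alpha)$ ranges over a set $\mathcal A$, with $\|\alpha\|_\infty\le A$. The parameter is $\theta=\int\alpha\gamma\,d\mu$.

Here $\alpha$ is the Riesz representer (RR) of a functional $\gamma\mapsto\mathbb E_Q[m(Z,\gamma)]$. In our examples $Z$ contains a draw $\tilde X$ from the target law $\alpha\,d\mu$, and $m(Z,\gamma)=\gamma(\tilde X)$.

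The second design is the usual model of data missing at random, which is also one arm of a treatment effect.

**Assumption M (missing data).**

1. We observe iid triples $(X_i,T_i,Y_i)$. Here $Y=TY^*$, $T$ is binary, and $T$ is independent of $Y^*$ given $X$. The parameter is $\theta=\mathbb EY^*$.
2. The propensity score $\pi(x)=\mathbb P(T=1\mid X=x)$ ranges over a set $\Pi$ of functions with values in $[\eta,1-\eta]$, where $\eta>0$.
3. Separately from $\pi$, the law $\mu$ of $X$ ranges over a set $\mathcal M$. This set contains a law $\mu_0$, and $\kappa^{-1}\le d\mu/d\mu_0\le\kappa$ for every $\mu\in\mathcal M$.

**Assumption U (no outcome model).** Every conditional law of $Y^*$ given $X$ with $\mathbb E(Y^*)^2\le1$ is allowed.

In this design $\gamma(x)=\mathbb E[Y^*\mid X=x]$, and the RR is $T\omega(X)$ with $\omega=1/\pi$. The data $\mathcal W$ consist of all $(X_i,Z_i)$ in the first design and all $(X_i,T_i)$ in the second.

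## 3 Scope for improvement over balancing weights

### 3.1 Separate samples

**Theorem 3.1.** *Under Assumption S there is an absolute constant $C$ such that, for all $n\ge1$ and $N\ge96n^2$,*
$$R_{BP}(N)\le 11\,R_*(n)+CA\,N^{-1/2}.$$

The weights are built from the competing estimator. Split the unlabeled data into batches of size $n$. For each possible labeled sample, run the estimator on every batch and take the median. A labeled sample carries only $O(n)$ nats of information, so $O(n)$ batches make this median accurate for all regressions at once. We then choose an RR $\hat\alpha$ in the model that agrees with these answers, and report $\mathbb E_N[\hat\alpha(X)Y]$.

If the RRs of the model lie in a series space, so does $\hat\alpha$. The construction uses knowledge of the model, and we make no claim about its computational cost.

### 3.2 Missing data

**Theorem 3.2.** *Under Assumptions M and U there is $C=C(\eta,\kappa)$ such that, for all $n\ge1$ and $N\ge Cn^2$,*
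$$R_{BP}(N)\le C\{R_*(n)+n^{-1/2}\}.$$
*The bound is attained by inverse propensity weighting, with the score fitted on half of the sample.*

The proof shows that the propensity score itself can be estimated in $L_2$ to this accuracy. Assumption U lets us embed two independent samples in a single one, so that the argument for Theorem 3.1 applies.

Taking $n$ of order $\sqrt N$ gives the statement about rates.

**Corollary 3.1.** *Fix a model that satisfies Assumption S, or Assumptions M and U. If $R_*(n)=O(n^{-\rho})$ for some $\rho\in(0,1/2]$, then $R_{BP}(n)=O(n^{-\rho/2})$.*

## 4 Attainability of the bound

### 4.1 Every exponent can be halved

**Theorem 4.1.** *For each $\rho\in(0,1/2]$ there is a fixed model satisfying Assumption S, with $A=2$ and $\mathcal H$ convex and symmetric, such that as $n\to\infty$*
$$R_*(n)\asymp n^{-\rho},\qquad R_{BP}(n)\asymp n^{-\rho/2}.$$

For $\rho=1/2$, the class $\mathcal H$ is an $\ell_2$ ball of coefficients in an orthonormal basis, the type of class used in Qiu's criterion. For $\rho<1/2$, it is an $\ell_1$ ball in a bounded dictionary, the type suggested in his footnote 17.

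In the latter model, comparing the two samples reveals three copies of the relevant regression coefficient. Each copy is multiplied by an unknown sign, and the three signs have product one. A nonlinear estimator can cancel them. The weights learn nothing about the signs until the sample size has been squared.

### 4.2 Root-$n$ estimation with missing data

Let $\mu_0$ be uniform on $\{-1,1\}^{\mathbb N}$. Put $p_0=1$ and $\lambda_0=1$. For $j\ge1$, put $p_j(x)=x_j$ and $\lambda_j=\sqrt{\log(j+2)}$. Consider the convex class of inverse propensity scores
$$\Omega:=\Big\{\sum_{j\ge0}a_jp_j:\ |a_0-2|+\sum_{j\ge1}\lambda_j|a_j|\le\tfrac12\Big\}.$$
Its members take values in $[3/2,5/2]$.

**Theorem 4.2.** *Let Assumptions M and U hold with this $\mu_0$ and $\Pi=\{1/\omega:\omega\in\Omega\}$. There is $C=C(\kappa)$ such that, for every $n$,*
$$R_*(n)\le Cn^{-1/2},\qquad \tfrac1{46}\,n^{-1/4}\le R_{BP}(n)\le Cn^{-1/4}.$$
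*The first bound is attained by a DR estimator. The lower bound holds even in the submodel with $\mu=\mu_0$, $\gamma=\beta'p$, $\|\beta\|_2^2\le1/2$ and independent $N(0,1/2)$ errors.*

In that submodel the basis is orthonormal, both nuisance classes are convex, and there is no approximation error. Even so, no choice of weights or penalty removes a factor of order $\sqrt n$ in mean square error. The lower bound uses $k=\lceil e^{\sqrt n}\rceil$ covariates, so $\log k/n\to0$. The DR estimator adapts the moment matching device of Wang and Shah (2024).

### 4.3 Assumption U cannot be dropped

Theorem 3.1 allows any regression class, while Theorem 3.2 does not. The next example shows that this difference is necessary.

Let $X=(G,x)$ be uniform on $\{1,2,3\}\times\{-1,1\}^{\mathbb N}$. Let $\Pi$ consist of the constant $1/2$ and the functions
$$\pi_{\tau,j}=\tfrac12+\tfrac14\mathbf 1\{G=\tau\}\,x_j,\qquad \tau\in\{1,2,3\},\ j\ge1.$$
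Let $Y^*=\beta_0+\sum_{j\ge1}\beta_jx_j+e$, with $\|\beta\|_2\le1$ and independent $e\sim N(0,1)$.

**Proposition 4.1.** *This model satisfies Assumption M. For every $n$, $R_*(n)\le\sqrt{24/n}$ and $R_{BP}(n)\ge1/12$.*

At most one of the three strata is confounded, so the median of three stratum estimates is accurate. Medians are used in a similar way with invalid instruments (Bowden et al., 2016). Only the outcomes reveal which stratum to distrust.

## A Basic lemmas

Constants $C$ may change from line to line. Approximate minimizers are chosen from fixed countable dense sets, which makes them measurable.

**Lemma A.1.** *Let $\mathcal V$ be a subset of the unit ball of a separable Hilbert space. Let $F_v$, $v\in\mathcal V$, and $F_\circ$ be laws of a variable $V$, with $\mathrm{KL}(F_v\|F_\circ)\le d$ for all $v$. Let $\mathcal B$ be a set of pairs $(P,\alpha)$, where $P$ is a law of a variable $U$ and $\alpha$ is in the Hilbert space. Suppose that a statistic $D$ and a number $r>0$ satisfy*
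$$\int\{D(U,V)-\langle\alpha,v\rangle\}^2\,d(P\otimes F_v)\le r^2\quad\text{for all }(P,\alpha)\in\mathcal B,\ v\in\mathcal V.$$
*If $M\ge64(d+1)$, there is a function $\hat\alpha$ of $M$ iid copies of $U$, with values among the $\alpha$'s of $\mathcal B$, such that for all $(P,\alpha)\in\mathcal B$*
$$P^M\Big\{\sup_{v\in\mathcal V}|\langle\hat\alpha-\alpha,v\rangle|>11r\Big\}\le2e^{-M/16}.$$

*Proof.* For each value $y$ of $V$, let $D_M(y)$ be the lower median of $D(U_1,y),\dots,D(U_M,y)$. Fix a countable dense set $\mathcal V_0\subseteq\mathcal V$ and a dense sequence among the $\alpha$'s of $\mathcal B$. Let $\hat\alpha$ be the first member $\alpha'$ of the sequence such that
$$F_v\{y:|D_M(y)-\langle\alpha',v\rangle|\le6r\}>1/2\quad\text{for all }v\in\mathcal V_0. \tag{A.1}$$
If there is none, take the first member of the sequence. Now fix the true pair $(P,\alpha)$.

*Step 1: an exceptional set that does not depend on $v$.* Let $q_-(y)$ and $q_+(y)$ be the lower $1/4$ and $3/4$ quantiles of $D(U,y)$ under $P$. Put
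$$B:=\{y:D_M(y)\notin[q_-(y),q_+(y)]\}.$$
Each of the events $D(U,y)<q_-(y)$ and $D(U,y)>q_+(y)$ has probability at most $1/4$. Hoeffding's inequality gives $P^M(y\in B)\le2e^{-M/8}$ for every $y$. By Fubini's theorem and Markov's inequality, $F_\circ(B)\le e^{-M/16}$ with probability at least $1-2e^{-M/16}$. We work on this event.

Data processing gives $d\ge F_v(B)\log\{1/F_\circ(B)\}-\log2$. Hence, for all $v$ simultaneously,
$$F_v(B)\le16(d+\log2)/M\le1/4.$$

*Step 2: accuracy of the median.* Let $B_v$ be the set of $y$ for which $P\{|D(U,y)-\langle\alpha,v\rangle|>5r\}\ge1/4$. The risk bound gives $F_v(B_v)\le4/25$. Outside $B_v$, both quantiles lie within $5r$ of $\langle\alpha,v\rangle$. Therefore
$$F_v\{y:|D_M(y)-\langle\alpha,v\rangle|\le5r\}\ge1-\tfrac14-\tfrac4{25}>\tfrac12\quad\text{for all }v. \tag{A.2}$$

*Step 3: conclusion.* By (A.2), any $\alpha'$ within distance $r$ of $\alpha$ satisfies (A.1). So $\hat\alpha$ satisfies (A.1). For $v\in\mathcal V_0$, the sets in (A.1) and (A.2) intersect, which gives $|\langle\hat\alpha-\alpha,v\rangle|\le11r$. Continuity extends this to $\mathcal V$. □

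The next lemma uses $p_j$ and $\lambda_j$ from Section 4.2. Write
$$\|a\|_\lambda:=\sum_j\lambda_j|a_j|,\qquad \|z\|_*:=\sup_j|z_j|/\lambda_j,$$
so that $|a'z|\le\|a\|_\lambda\|z\|_*$.

**Lemma A.2.** *For iid copies of $(F,X)$, with $F$ real and $X\in\{-1,1\}^{\mathbb N}$,*
$$\mathbb E\sup_{j,l\ge0}\Big|\frac{(\mathbb E_n-\mathbb E)[Fp_jp_l]}{\lambda_j\lambda_l}\Big|^2\le\frac{C\,\mathbb EF^2}{n}.$$
*In particular, $\mathbb E\|(\mathbb E_n-\mathbb E)[Fp]\|_*^2\le C\,\mathbb EF^2/n$.*

*Proof.* Symmetrize with Rademacher signs $\epsilon_i$ and condition on the data. Since $\lambda_j^2\lambda_l^2\ge(\lambda_j^2+\lambda_l^2)/2$, Hoeffding's inequality gives
$$\mathbb P_\epsilon\big\{|\mathbb E_n[\epsilon Fp_jp_l]|>t\lambda_j\lambda_l(\mathbb E_nF^2/n)^{1/2}\big\}\le2e^{-t^2(\lambda_j^2+\lambda_l^2)/4}.$$
For $t\ge4$, the sum over $j,l$ is at most $2e^{-t^2/4}(\sum_je^{-2\lambda_j^2})^2\le Ce^{-t^2/4}$. Integrate this tail, and then average over the data. □

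In the last lemma, set $T_i=1$ in the design with separate samples.

**Lemma A.3.** *Let $P_0,P_1,\dots,P_k$ belong to the model. Under $P_0$, suppose that $\theta=0$ and that, given $\mathcal W$, the $Y_i$ are independent with mean zero and variance $\sigma^2T_i$, where $\sigma>0$. Under each $P_j$, $j\ge1$, suppose that $\theta=\theta_1$ and that the law of $\mathcal W$ has density $L_j$ with respect to its law under $P_0$. Put $g_i:=k^{-1}\sum_{j=1}^kL_j\,\mathbb E_j[Y_i\mid\mathcal W]$. Then*
$$R_{BP}(n)\ge\frac{|\theta_1|}{1+\sigma^{-1}(\sum_i\mathbb E_0g_i^2)^{1/2}}.$$

*Proof.* Let a BP estimator have maximal root mean square error $R<\infty$. Its risk at $P_0$ gives $\sigma^2\sum_i\mathbb E_0T_iw_i^2\le R^2$. The average of its means under $P_1,\dots,P_k$ equals $\sum_i\mathbb E_0w_ig_i$ and lies within $R$ of $\theta_1$. Since $g_i=T_ig_i$, the Cauchy–Schwarz inequality gives the claim. □

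## B Technical results for Section 3

### Proof of Theorem 3.1

Take $r>R_*(n)$ and an estimator $D$ with maximal root mean square error at most $r$. We apply Lemma A.1 in $L_2(\mu)$ with $\mathcal V=\mathcal H$. Let $U$ be an unlabeled sample of size $n$, and let $V$ be a labeled sample of size $n$ with standard normal errors. Let $F_\circ$ be the law of $V$ when $\gamma=0$. Then we may take $d=n/2$.

The $N$ unlabeled observations supply $M=\lfloor N/n\rfloor$ copies of $U$. We have $M\ge96n\ge64(d+1)$ and $M\ge\sqrt N$. Let $\hat\alpha$ be given by the lemma, and put $\hat\theta=\mathbb E_N[\hat\alpha(X)Y]$.

Given $\hat\alpha$, the variance of $\hat\theta$ is at most $2A^2/N$ under every allowed error law. Its bias is $\langle\hat\alpha-\alpha,\gamma\rangle$, which never exceeds $2A$ in absolute value. Thus
$$\mathbb E(\hat\theta-\theta)^2\le121r^2+8A^2e^{-\sqrt N/16}+2A^2/N.$$
Take square roots and let $r\downarrow R_*(n)$. □

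### Proof of Theorem 3.2

Norms without a subscript are those of $L_2(\mu_0)$. Put $r=R_*(n)+n^{-1/2}$, $c=\eta/2$ and $\varepsilon=33r/c$. Fix an estimator on $n$ observations with maximal root mean square error at most $r$.

*Step 1: embed two samples in one.* For $\pi\in\Pi$ and $\|v\|\le1$, take $X\sim\mu_0$ and
$$Y^*\mid X\ \sim\ \frac c{\pi(X)}\,N(v(X),1)+\Big(1-\frac c{\pi(X)}\Big)\delta_0.$$
Then $\mathbb E(Y^*)^2\le(1+\|v\|^2)/2\le1$, so this law is in the model. Its parameter is $\theta=\langle c/\pi,v\rangle$.

An observation from this law can be generated in two stages. With probability $c$, output $(X,1,v(X)+e)$ with $e\sim N(0,1)$. Otherwise output $(X,T^\circ,0)$, where $T^\circ$ given $X$ is Bernoulli with mean $(\pi(X)-c)/(1-c)$.

Let $U$ consist of $n$ iid pairs $(X,T^\circ)$. Independently, let $V$ consist of $n$ iid pairs $(X,v(X)+e)$ and $n$ independent Bernoulli$(c)$ selectors. The law of $U$ depends only on $\pi$, and the law of $V$ depends only on $v$. The estimator is a function of $(U,V)$.

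Apply Lemma A.1 with $\mathcal V$ the unit ball, $d=n/2$ and $M=96n$, and use $|1/\pi'-1/\pi|\ge|\pi'-\pi|$. We obtain an estimator $\tilde\pi$, based on $96n^2$ pairs $(X,T^\circ)$, such that
$$\mathbb P_\pi\{\|\tilde\pi-\pi\|\le\varepsilon/3\}\ge1/2\quad\text{for all }\pi\in\Pi. \tag{B.1}$$

*Step 2: count separated scores.* The variables $T^\circ$ are not observed, so we use (B.1) only to bound the size of $\Pi$. Let $\mathcal S$ be a maximal subset of $\Pi$ with pairwise distances greater than $\varepsilon$. Fix $\pi\in\Pi$ and $t\ge\varepsilon$, and take any $J$ points of $\mathcal S$ within distance $t$ of $\pi$.

By (B.1), the point nearest to $\tilde\pi$ identifies each of these $J$ points with probability at least $1/2$. For one pair $(X,T^\circ)$, the Kullback–Leibler divergence of the law under such a point $\pi'$ from the law under $\pi$ is at most
$$\int\frac{(\pi'-\pi)^2}{(\pi-c)(1-\pi)}\,d\mu_0\le\frac{2t^2}{\eta^2}.$$
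Fano's inequality gives $\frac12\log J\le192n^2t^2/\eta^2+\log2$. Since $nt\ge1$,
$$\log\#\{\pi'\in\mathcal S:\|\pi'-\pi\|\le t\}\le C_1n^2t^2,\qquad C_1:=386/\eta^2. \tag{B.2}$$
In particular, $\mathcal S$ is finite.

*Step 3: fit the score.* This step is the local entropy argument of Le Cam (1973) and Birgé (1983). Let $\hat\pi$ minimize $\sum_i(T_i-\pi'(X_i))^2$ over $\pi'\in\mathcal S$, using the first $N'=\lfloor N/2\rfloor$ actual observations. Let $(\mu,\pi)$ be the truth, and choose $\pi_*\in\mathcal S$ with $\|\pi_*-\pi\|\le\varepsilon$.

Suppose that $s:=\|\pi'-\pi\|\ge2\kappa\varepsilon$. The loss difference $\ell=(T-\pi')^2-(T-\pi_*)^2$ satisfies
$$|\ell|\le1,\qquad \mathbb E\ell\ge\frac{s^2}{\kappa}-\kappa\varepsilon^2\ge\frac{3s^2}{4\kappa},\qquad \mathbb E\ell^2\le4\kappa(s+\varepsilon)^2\le9\kappa s^2.$$
Bernstein's inequality gives $\mathbb P(\hat\pi=\pi')\le\exp(-c_2N's^2)$ for some $c_2=c_2(\kappa)>0$.

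Put $s_l=2^{l+1}\kappa\varepsilon$ for $l\ge0$, and assume $N'\ge8C_1n^2/c_2$. By (B.2),
$$\mathbb P\{s_l\le\|\hat\pi-\pi\|<2s_l\}\le\exp(-c_2N's_l^2/2).$$
Summing over $l$ gives $\mathbb E\|\hat\pi-\pi\|^2\le C(\varepsilon^2+1/N')\le Cr^2$.

*Step 4: weight.* Average $Y/\hat\pi(X)$ over the remaining observations. Given $\hat\pi$, the variance is at most $2/(\eta^2N)$. The squared bias is
$$\Big\{\int(\pi/\hat\pi-1)\gamma\,d\mu\Big\}^2\le\kappa\eta^{-2}\|\hat\pi-\pi\|^2.$$
Hence the mean square error is at most $Cr^2$. □

## C Technical results for Section 4

### C.1 Proof of Theorem 4.1

It suffices to prove $R_*(n)\lesssim n^{-\rho}$ and $R_{BP}(n)\gtrsim n^{-\rho/2}$. Theorem 3.1 then gives the two reverse inequalities for large $n$. Steps 1–4 treat $\rho<1/2$, and Step 5 treats $\rho=1/2$.

*Step 1: a family of codes.* For $t\ge1$ put $h=h_t=4t+3$. For $l,x\in\mathbb F_2^h$ write $\chi_l(x)=(-1)^{l\cdot x}$. A *position* is a triple $K=(r,b,s)$ with $r\ge1$, $b\in\{1,2,3\}$ and $1\le s\le2^rh$. Write $b(K)$ for its second entry. Define a probability law on positions by
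$$\nu_t(r,b,s)=\{3r(r+1)2^rh\}^{-1}.$$

We claim that there is a map $u_t$ from positions to $\mathbb F_2^h$ with the following two properties. The first is the small-bias property of Naor and Naor (1993).

(a) For all $l\ne0$ and all $r,b$,
$$\Big|(2^rh)^{-1}\sum_s\chi_l(u_t(r,b,s))\Big|\le(10r\,2^{-r})^{1/2}.$$

(b) Draw $2t$ uniform vectors in $\mathbb F_2^h$ and $2t$ positions from $\nu_t$, all independently. Form the family consisting of these vectors and of $u_t(K)$ for each distinct position $K$ drawn. With probability at least $1/2$, this family is linearly independent.

To prove the claim, choose the values of $u_t$ independently and uniformly. Apply Hoeffding's inequality at the threshold $\{2(h+r+3)/(2^rh)\}^{1/2}$, which is at most the bound in (a). Then (a) fails with probability at most
$$\sum_{r\ge1}6\cdot2^he^{-(h+r+3)}<1/4.$$
The family in (b) consists of at most $4t$ independent uniform vectors, so it is dependent with probability at most $2^{4t-h}=1/8$. By Markov's inequality, $u_t$ violates (b) with probability at most $1/4$. Fix a map with both properties.

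*Step 2: the model.* Under $\mu$, let $X=(X^t)_{t\ge1}$ have independent blocks $X^t=(x^t,\zeta^t,K^t,\xi^t)$. The four entries of a block are independent. The vector $x^t$ is uniform on $\mathbb F_2^{h_t}$, the position $K^t$ has law $\nu_t$, and $\zeta^t,\xi^t$ are uniform signs. Define
$$p_{t,l}(X)=\tfrac12\{\zeta^t\chi_l(x^t)+\xi^t\chi_l(u_t(K^t))\},\qquad
\mathcal H=\Big\{\sum_{t,l}\beta_{t,l}p_{t,l}:\sum_{t,l}|\beta_{t,l}|\le1\Big\}.$$
Every $\gamma\in\mathcal H$ satisfies $|\gamma|\le1$.

Let $\Psi=\{\psi\in\{-1,1\}^3:\psi_1\psi_2\psi_3=1\}$ and $\delta_t=h_t^{-\rho/2}$. The set $\mathcal A$ is indexed by $t\ge1$, $j\in\mathbb F_2^{h_t}$ and $\psi\in\Psi$. For this index,
$$\alpha(X)=1+\delta_t\zeta^t\chi_j(x^t),\qquad Z=(\tilde X,t,K,S),\qquad S=\psi_{b(K)}\chi_j(u_t(K)).$$
Here $\tilde X\sim\alpha\,d\mu$ and $K\sim\nu_t$ are independent. By orthogonality of the characters,
$$\theta=\mathbb E\gamma(\tilde X)=\delta_t\beta_{t,j}/2.$$

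*Step 3: a nonlinear estimator.* The index $t$ is observed. Put $L=n/\sqrt{h_t}$. If $L<2$, report zero. The error is then at most $\delta_t\le(n/2)^{-\rho}$.

Otherwise put $r=\lfloor\log_2L\rfloor$. Let $B_b$ be the set of positions with first entries $(r,b)$. It has $J=2^rh_t$ elements, each of probability $q=1/\{3r(r+1)J\}$. Define
$$U_b=\frac{2}{Jq^2n^2}\sum_{i,i'=1}^n\xi_i^tY_iS_{i'}\,\mathbf 1\{K_i^t=K_{i'}\in B_b\}.$$
Since $\mathbb E[\xi^tY\mid K^t]=\frac12\sum_l\beta_{t,l}\chi_l(u_t(K^t))$,
$$\mathbb EU_b=\psi_b\sum_l\beta_{t,l}\,J^{-1}\sum_{K\in B_b}\chi_{l+j}(u_t(K)).$$
By (a), this is within $(10r2^{-r})^{1/2}$ of $\psi_b\beta_{t,j}$.

The statistic $U_b$ is a two-sample $U$-statistic, and $\mathbb E[Y^2\mid X]\le2$. Its kernel has second moment at most $8/(Jq^2)$. Each of the two conditional means of the kernel has second moment at most $8/(Jq)$. Hence
$$\mathbb E(U_b-\psi_b\beta_{t,j})^2\le10r2^{-r}+\frac{16}{nJq}+\frac{8}{n^2Jq^2}\le\frac{Cr^4}{L}\le C_\rho L^{-2\rho}.$$
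The second inequality uses $2^{-r}\le2/L$, $n\ge L$ and $J/n^2\le1/L$. The third uses $\rho<1/2$.

Put $\hat\beta=|U_1|\operatorname{sgn}(U_1U_2U_3)$ and $e_*=\max_b|U_b-\psi_b\beta_{t,j}|$. If $|\beta_{t,j}|>e_*$, then $\hat\beta$ has the correct sign and its error is at most $e_*$. Otherwise $|\hat\beta|\le2e_*$, and its error is at most $3e_*$. So $\delta_t\hat\beta/2$ has root mean square error at most
$$C_\rho\delta_tL^{-\rho}=C_\rho n^{-\rho}.$$

*Step 4: a lower bound for all weights.* Take $t=n$. Draw $j$ and $\psi$ independently and uniformly, and let $\gamma=p_{t,j}$ with normal errors. Then $\theta=\delta_t/2$ for every draw.

Let $\mathcal F$ record the $2n$ vectors $x_i^t,\tilde x_i^t$ and the $2n$ positions $K_i^t,K_i$. It is independent of $(j,\psi)$ and has the law described in (b). Let $E$ be the event of linear independence in (b), so that $\mathbb P(E)\ge1/2$.

Condition on a value of $\mathcal F$ in $E$. The values of $\chi_j$ on the independent family are iid uniform signs, independent of $\psi$. Multiply the sign attached to each position $K$ by $\psi_{b(K)}$. The resulting signs, denoted by $\sigma$, are again iid uniform and independent of $\psi$.

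The conditional law of $\mathcal W$ depends on $(j,\psi)$ only through the values of $\sigma$ at the $\tilde x_i^t$ and the $K_i$. This has two consequences given $\mathcal W$:

- The signs $\chi_j(x_i^t)$ remain uniform.
- The vector $\psi$ remains uniform on $\Psi$ and independent of $\sigma$.

Each coordinate of $\psi$ has mean zero. So $\chi_j(u_t(K_i^t))=\psi_{b(K_i^t)}\sigma(K_i^t)$ also has conditional mean zero. It follows that $\mathbb E[Y_i\mid\mathcal W]=0$ on $E$.

Every BP estimator therefore has conditional mean zero on $E$, and its Bayes mean square error is at least $\theta^2/2$. Hence
$$R_{BP}(n)\ge(4n+3)^{-\rho/2}/\sqrt8.$$

*Step 5: the case $\rho=1/2$.* Let $\mu$ be uniform on $\{-1,1\}^{\mathbb N}$, and let $\mathcal H=\{\sum_{j\ge1}\beta_jx_j:\|\beta\|_2\le1\}$. Let $\alpha=1+\sum_{j\ge1}a_jx_j$ with $\|a\|_\lambda\le1$, and let $Z\sim\alpha\,d\mu$. Then $\theta=a'\beta$.

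Choose a finitely supported $\tilde\beta$ in the unit ball that minimizes $\|\tilde\beta-\mathbb E_n[YX]\|_*$ to within $n^{-1/2}$. Report $\mathbb E_n[\tilde\beta'Z]$. Given $\tilde\beta$, its variance is at most $2/n$, and its absolute bias is at most
$$\|\tilde\beta-\beta\|_*\le2\|(\mathbb E_n-\mathbb E)[YX]\|_*+n^{-1/2}.$$
Lemma A.2 gives $R_*(n)\le Cn^{-1/2}$.

For the lower bound, put $k=\lceil e^{\sqrt n}\rceil$ and $u=1/(8\lambda_k)$. We have $\sqrt n\le\lambda_k^2\le2\sqrt n$ and $\log n\le\frac34\sqrt n$. Therefore
$$u\ge\frac{n^{-1/4}}{8\sqrt2},\qquad n(1+u^2)^n\le ne^{\sqrt n/64}\le k. \tag{C.1}$$
Apply Lemma A.3 with standard normal errors. Under $P_0$ take $\alpha=1$ and $\gamma=0$. Under $P_j$, $j\le k$, take $\alpha=1+ux_j$ and $\gamma=x_j$. Then $\theta_1=u$ and
$$g_i=k^{-1}\sum_{j\le k}X_{ij}\prod_{l\le n}(1+uZ_{lj}).$$
The summands are orthogonal under $P_0$. By (C.1), $\sum_i\mathbb E_0g_i^2=n(1+u^2)^n/k\le1$. Hence $R_{BP}(n)\ge u/2$. □

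### C.2 Proof of Theorem 4.2

*Step 1: the lower bound.* Keep $k$ and $u$ from (C.1), and take $\mu=\mu_0$ with $N(0,1/2)$ errors. Under $P_0$ let $\pi=1/2$ and $\gamma=0$. Under $P_j$, $j\le k$, let
$$\pi_j=(1+ux_j)/2,\qquad\gamma_j=(x_j-u)/2.$$
The function $1/\pi_j=2(1-ux_j)/(1-u^2)$ lies in $\Omega$, because $(2u^2+2u\lambda_j)/(1-u^2)<1/2$. The squared norm of $\gamma_j$ is less than $1/2$, and $\theta_1=-u/2$.

We have $L_j=\prod_l\{1+u(2T_l-1)X_{lj}\}$. Since $(x-u)(1+ux)=(1-u^2)x$ for $x=\pm1$,
$$g_i=\frac{(1-u^2)T_i}{2k}\sum_{j\le k}X_{ij}\prod_{l\ne i}\{1+u(2T_l-1)X_{lj}\}.$$
The summands are orthogonal under $P_0$, so (C.1) gives $\sum_i\mathbb E_0g_i^2\le1/4$. Lemma A.3 yields $R_{BP}(n)\ge u/4\ge n^{-1/4}/46$.

*Step 2: a pilot for the RR.* For $n<3$, the estimator zero suffices. Otherwise take three disjoint folds of size $n'=\lfloor n/3\rfloor$, with averages $\mathbb E^{(1)},\mathbb E^{(2)},\mathbb E^{(3)}$.

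Let $\hat\omega\in\Omega$ minimize $\|\mathbb E^{(1)}[(1-T\hat\omega)p]\|_*$ to within $n^{-1/2}$. Write $\Delta=\omega-\hat\omega=d'p$, so that $\|d\|_\lambda\le1$ and $|\Delta|\le1$. Put
$$D_1=\sup_{\omega'\in\Omega}\|(\mathbb E^{(1)}-\mathbb E)[(1-T\omega')p]\|_*.$$
The coefficient vectors of $\Omega$ have $\|\cdot\|_\lambda$ at most $5/2$, so Lemma A.2 gives $\mathbb ED_1^2\le C/n$.

The population moment vanishes at $\omega$ and equals $\int\pi\Delta p\,d\mu$ at $\hat\omega$. Hence
$$\tfrac25\int\Delta^2d\mu\le d'\!\int\pi\Delta p\,d\mu\le2D_1+n^{-1/2}.$$
Khintchine's inequality under $\mu_0$ gives $\int\Delta^4d\mu\le3\kappa^3(\int\Delta^2d\mu)^2$. Therefore
$$\mathbb E\int\Delta^4d\mu\le C/n. \tag{C.2}$$

*Step 3: the DR estimator.* Put $q=\pi\gamma$, $z=\int qp\,d\mu=\mathbb E[Yp]$ and $\hat z=\mathbb E^{(2)}[Yp]$. For a vector $f$ indexed by the third fold, define
$$J(f)=(\mathbb E^{(3)}f^2)^{1/2}+\sqrt{n'}\,\|\mathbb E^{(3)}[fp]-\hat z\|_*.$$
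Choose $\hat f$ with $J(\hat f)\le\inf J+1$. It uses the second fold and only the covariates of the third. With fitted values $\hat\gamma_i=\hat f_i\,\hat\omega(X_i)$, set
$$\hat\theta=\mathbb E^{(3)}[\hat\gamma+T\hat\omega(Y-\hat\gamma)].$$

Let $V=J(q)+1$, where $q$ is evaluated on the third fold. Then $J(\hat f)\le V$, and $V$ is independent of the first fold. Lemma A.2 gives $\mathbb E\|\hat z-z\|_*^2\le C/n$ and $\mathbb EV^2\le C$.

Let $X_1$ be a point of the third fold. Replacing it by an independent copy $X_1'$ changes $V$ by at most $2(|q(X_1)|+|q(X_1')|)/\sqrt{n'}$. Hence
$$\mathbb E[V^2\mid X_1]\le C\{1+q(X_1)^2/n\}. \tag{C.3}$$

*Step 4: its error.* We have $\theta=\int\hat\omega q\,d\mu+d'z$ and $1-\pi\hat\omega=\pi\Delta$. These identities give
$$\hat\theta-\theta=\Big\{\mathbb E^{(3)}[\hat\omega Y]-\int\hat\omega q\,d\mu\Big\}+\mathbb E^{(3)}[\hat f\hat\omega^2(\pi-T)]+d'\{\mathbb E^{(3)}[\hat fp]-z\}-\mathbb E^{(3)}[\hat f\pi\Delta^2].$$
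Each of the four terms has second moment at most $C/n$:

- The first is a centered average given the first fold, and $\hat\omega$ is bounded.
- The second is a sum of independent centered terms given the first two folds and the covariates of the third. Its second moment is at most $C\,\mathbb EV^2/n$.
- The third is at most $V/\sqrt{n'}+\|\hat z-z\|_*$ in absolute value.
- The square of the fourth is at most $V^2\,\mathbb E^{(3)}\Delta^4$. By (C.3) and $|\Delta|\le1$, its mean is at most $C\,\mathbb E\int\Delta^4d\mu+C/n$. Now apply (C.2).

Thus $R_*(n)\le Cn^{-1/2}$. The upper bound on $R_{BP}(n)$ follows from Theorem 3.2, together with the trivial bound $R_{BP}(n)\le1$ for small $n$. □

### C.3 Proof of Proposition 4.1

Here $\theta=\beta_0$. For $b\in\{1,2,3\}$, put $M_b=6\,\mathbb E_n[\mathbf 1\{G=b\}Y]$. In a stratum where $\pi=1/2$, this statistic is unbiased for $\beta_0$ and has variance at most $12/n$. There are at least two such strata. The median of $M_1,M_2,M_3$ lies between their two statistics, so its mean square error is at most $24/n$.

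For the lower bound, apply Lemma A.3 with $\pi=1/2$ and $\gamma=0$ under $P_0$. The $3k$ alternatives have propensity score $\pi_{\tau,j}$ and regression $\gamma_j=(x_j-1/6)/2$, for $\tau\le3$ and $j\le k$. Then $\theta_1=-1/12$, and $g_i=k^{-1}\sum_{j\le k}g_{ij}$, where
$$g_{ij}=\frac{T_i}{6}\sum_{\tau=1}^3\Big(x_{ij}-\frac16\Big)\prod_{l\le n}\Big\{1+\tfrac12(2T_l-1)\mathbf 1\{G_l=\tau\}x_{lj}\Big\}.$$
Under $P_0$, condition on all $(G_l,T_l)$. The variables $g_{i1},g_{i2},\dots$ are then iid and bounded by a constant that depends only on $n$. Their mean is
$$\frac{T_i}{6}\sum_{\tau=1}^3\Big(\tfrac12\mathbf 1\{G_i=\tau\}-\tfrac16\Big)=0.$$
So $\sum_i\mathbb E_0g_i^2\to0$ as $k\to\infty$ with $n$ fixed. Lemma A.3 gives $R_{BP}(n)\ge1/12$. □
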